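# The Shape of the Fixed Point Set of a Convex-Valued Quasi-Nonexpansive Mapping in Euclidean Spaces with Some Applications

Claude

*Autonomous unpublished manuscript*

**Abstract:** Phairatchatniyom et al. (Mathematics, 2019) project onto a set of fixed points of a multi-valued quasi-nonexpansive mapping, with no endpoint condition, and apply their method to Nash equilibria. We ask what such a fixed point set can look like. We consider upper semicontinuous mappings of $\mathbb R^d$ with compact convex values and a nonempty bounded fixed point set. If the mapping is quasi-nonexpansive, we prove that this set is cellular, that is, a nested intersection of topological $d$-balls. If only the lower half of the Hausdorff inequality is assumed, then the sets that occur in some dimension are, up to homeomorphism, exactly the acyclic compact subsets of Euclidean spaces. Applications to the split problem and to games are given.

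**Keywords:** multi-valued quasi-nonexpansive mapping; fixed point set; cellular set; split variational inclusion problem; Nash equilibrium

**MSC:** 47H04; 47H09; 47H10; 57N60; 91A10

## 1. Introduction

Let $H_1,H_2$ be real Hilbert spaces, $B_1,B_2$ maximal monotone mappings on them, $A:H_1\to H_2$ a bounded linear operator and $S$ a multi-valued mapping on $H_1$. The *split fixed point inclusion problem* **(SFPIP)** of Shehu and Agbebaku [1] asks for a point of $F(S)\cap\Omega$, where

$$F(S)=\{x: x\in Sx\},\qquad \Omega=\{x: 0\in B_1(x),\ 0\in B_2(Ax)\}.$$

In 2019, Phairatchatniyom et al. [2] proposed for this problem the inertial scheme

$$\begin{cases} y_n=x_n+\theta_n(x_n-x_{n-1}),\\ u_n=J^{B_1}_\lambda\big(y_n+\gamma_nA^*(J^{B_2}_\lambda-I)Ay_n\big),\\ x_{n+1}=\alpha_nf_n(x_n)+\beta_nx_n+\delta_n\big(\xi v_n+(1-\xi)u_n\big),\quad v_n\in Sx_n,\end{cases}\tag{1}$$

where $J_\lambda^{B_i}$ are the resolvents and $f_n$ are contractions. They take $S$ to be *quasi-nonexpansive* for the Hausdorff metric $\widehat H$, that is, $F(S)\ne\emptyset$ and

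$$\widehat H(Sx,Sp)\le\|x-p\|\quad\text{for all } x \text{ and all } p\in F(S).\tag{2}$$

They describe the limit by the metric projection onto $F(S)\cap\Omega$, and they apply the scheme to the best reply mapping of a game in a Euclidean space.

Dotson [3] proved that a single-valued quasi-nonexpansive mapping of a strictly convex space has a convex fixed point set. His argument extends to multi-valued mappings under the *endpoint condition* $Sp=\{p\}$ for $p\in F(S)$. This condition is not assumed in [2], and in a game it would require every equilibrium to be strict. So it is natural to ask:

*What does (2) alone say about the shape of $F(S)$, for mappings that are upper semicontinuous and convex-valued, as best reply mappings are?*

Ko [4] and Khan [5] studied $F(S)$, in particular its convexity, under additional hypotheses. The closest result that we know is due to Ricceri [6]: the fixed point set of a multi-valued contraction of a closed convex subset of a Banach space, with closed convex values, is an absolute retract. It was extended by Górniewicz et al. [7]. For the related relaxed one-sided Lipschitz inclusions, Rieger and Weth [8] proved that the solution set is connected when a suitable parameterization is given.

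If $S$ is a nonexpansive self-mapping of a compact convex set $C$ with compact convex values, one can apply Ricceri's theorem to $(1-\varepsilon)S+\varepsilon C$. It follows that $F(S)$ is an *$R_\delta$-set*, that is, a decreasing intersection of compact absolute retracts. This argument is not available under (2), which gives no Lipschitz estimate between two points outside $F(S)$.

In this paper, we answer the question for upper semicontinuous mappings of $\mathbb R^d$ with compact convex values and a bounded fixed point set. Inequality (2) has two halves.

- The half which keeps $Sp$ close to $Sx$ forces $F(S)$ to be acyclic. Up to homeomorphism, and if the dimension may be raised, it forces nothing more (Theorem 1).
- The other half alone imposes no restriction on the compact set $F(S)$ (Remark 1).
- Together they force $F(S)$ to be cellular, and so an $R_\delta$-set (Theorem 2).

Thus, in Euclidean spaces, the $R_\delta$ property extends from nonexpansive to quasi-nonexpansive mappings. Even for contractions, cellularity is not a formal consequence of [6], since there are arcs in $\mathbb R^3$ that are not cellular [9]. We also show that $F(S)$ need not be path connected and that no hypothesis can be omitted.

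## 2. Preliminaries

We write $\mathbb S=\mathbb S^{d-1}$ for the unit sphere of $\mathbb R^d$, $D^j$ for the closed unit ball of $\mathbb R^j$, and $KC(C)$ for the family of nonempty compact convex subsets of $C$. Put

$$\operatorname{ex}(X,Y)=\sup_{x\in X}\operatorname{dist}(x,Y),\qquad \widehat H(X,Y)=\max\{\operatorname{ex}(X,Y),\operatorname{ex}(Y,X)\}.$$

A mapping $S:C\to KC(C)$ is *upper semicontinuous* (u.s.c.) if $x_n\to x$ implies $\operatorname{ex}(Sx_n,Sx)\to0$. Continuity and nonexpansiveness refer to $\widehat H$.

**Definition 1.** A mapping $S$ is *lower quasi-nonexpansive* if $F(S)\neq\emptyset$ and $\operatorname{ex}(Sp,Sx)\le\|x-p\|$ for all $x$ and all $p\in F(S)$.

For $S:\mathbb R^d\to KC(\mathbb R^d)$, we set

$$\rho(x,u)=\max_{v\in Sx}\langle v-x,u\rangle .$$

This function is sublinear in $u$, and $x\in F(S)$ if and only if $\rho(x,\cdot)\ge0$. If $S$ is u.s.c., then $\rho(\cdot,u)$ is upper semicontinuous and $F(S)$ is closed.

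**Definition 2.** A nonempty compact set $X\subset\mathbb R^d$ is said to be:

1. *acyclic* if it is connected and its Čech cohomology groups $\check H^j(X;\mathbb Z)$ vanish for $j\ge1$;
2. *cell-like* if every neighborhood $U$ of $X$ contains a neighborhood of $X$ whose inclusion into $U$ is null-homotopic;
3. *cellular* if $X=\bigcap_i D_i$, where each $D_i\subset\mathbb R^d$ is homeomorphic to $D^d$ and $D_{i+1}\subset\operatorname{int}D_i$.

Cellular sets are cell-like, and cell-like sets are acyclic. Being cell-like is invariant under homeomorphisms, and a cell-like polyhedron is contractible. The complement of a cellular set is homeomorphic to $\mathbb R^d\setminus\{0\}$. For these facts, see [10,11].

**Definition 3.** An *escape field* for a nonempty compact set $X\subset\mathbb R^d$ is a continuous map $e:\mathbb R^d\setminus X\to\mathbb S$ such that $x+te(x)\notin X$ for all $x\notin X$ and $t\ge0$.

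**Lemma 1.** [12] *Let $Z$ be a metric space and let $\Psi(z)\subset\mathbb R^m$ be nonempty and convex for each $z\in Z$. If $\{z: v\in\Psi(z)\}$ is open for every $v$, then $\Psi$ has a continuous selection.*

Lemma 1 is Browder's partition of unity argument, which works on any metric space.

**Lemma 2.** [13–16] *The following hold, with integer coefficients:*

1. *(Alexander duality) If $X\subset\mathbb R^d$ is compact, then $\check H^j(X)\cong\tilde H_{d-1-j}(\mathbb R^d\setminus X)$. If $X\subsetneq\mathbb S^m$ is compact and acyclic, then $\tilde H_*(\mathbb S^m\setminus X)=0$.*
2. *If $X$ is a compact subset of an open set $U\subset\mathbb R^d$, then some class in $H_d(U,U\setminus X)$ restricts to the orientation generator of $H_d(U,U\setminus\{p\})$ for every $p\in X$.*
3. *(Hurewicz) If $d\ge2$ and $(U,U')$ is a $(d-1)$-connected pair of nonempty path connected spaces, then $\pi_d(U,U')\to H_d(U,U')$ is onto.*
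4. *If $j\le d-1$, then every continuous map from a closed subset of $D^j$ to $\mathbb S^{d-1}$ extends to $D^j$.*
5. *Let $W$ be a simply connected open subset of a sphere with $\tilde H_*(W)=0$. Then $W$ is contractible, and every continuous map from a closed subset of a metric space to $W$ extends to the whole space.*

**Lemma 3.** [17–19] *Let $X\subset\mathbb R^d$ be cell-like. If $d\le2$, then $X$ is cellular. If $d\ge3$, then $X$ is cellular provided that every neighborhood $U$ of $X$ contains a neighborhood $V$ of $X$ such that all loops in $V\setminus X$ are null-homotopic in $U\setminus X$.*

This is McMillan's cellularity criterion; see [10,11] for the cell-like form and the classical case $d\le 2$. The case $d=4$ is due to Freedman [18] (see also [19]).

The next lemma is standard in shape theory (compare [11]).

**Lemma 4.** *Let $X\subset\mathbb R^d$ be acyclic and let $g$ be a continuous map from a neighborhood of $X$ to a simply connected manifold $Y$. Then $g$ is null-homotopic on some neighborhood of $X$.*

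**Proof.** Let $j\ge2$. Suppose that, on a compact polyhedral neighborhood $P$ of $X$, the map $g$ is homotopic to a map that is constant on the $(j-1)$-skeleton. This holds for $j=2$. The obstruction to doing the same on the $j$-skeleton is a class in $H^j(P;\pi_j(Y))$, and it is natural under cellular maps.

By the universal coefficient theorem, $\check H^j(X;\pi_j(Y))=0$. So the obstruction vanishes on a smaller polyhedral neighborhood. After the step $j=d$, the map is null-homotopic. □

## 3. The Main Results

We begin with the lower half of (2).

**Theorem 1.** *Let $X$ be a nonempty compact subset of a Euclidean space.*

1. *A set $X\subset\mathbb R^d$ is the fixed point set of a u.s.c. lower quasi-nonexpansive mapping $S:\mathbb R^d\to KC(\mathbb R^d)$ if and only if it has an escape field.*
2. *If $X$ has an escape field, then $X$ is acyclic.*
3. *If $X\subset\mathbb R^k$ is acyclic, then $X\times\{0\}$ is the fixed point set of a continuous lower quasi-nonexpansive mapping $S:\mathbb R^{k+4}\to KC(\mathbb R^{k+4})$. This mapping sends some closed ball containing $X\times\{0\}$ into itself.*

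**Proof.** (1) Let $X=F(S)$. For $x\notin X$, the set $\{u:\rho(x,u)<0\}$ is nonempty and convex, and it does not contain $0$. By Lemma 1 and normalization, there is a continuous map $e:\mathbb R^d\setminus X\to\mathbb S$ with

$$\rho(x,e(x))<0.\tag{3}$$

Suppose that $q=x+te(x)\in X$ for some $t>0$. Since $q\in Sq$, some $v\in Sx$ satisfies $\|v-q\|\le t$. Then $\langle v-x,e(x)\rangle\ge0$, which contradicts (3). So $e$ is an escape field.

Conversely, let $e$ be an escape field. Put $r(x)=\min\{1,\operatorname{dist}(x,X)\}$ and $w_p(x)=(p-x)/\|p-x\|$. Define $Sx=\{x\}$ for $x\in X$ and

$$Sx=x+r(x)\operatorname{conv}\{w_p(x)-e(x):p\in X\}\quad\text{for } x\notin X.\tag{4}$$

The mapping $S$ is continuous outside $X$. It is also continuous at the points of $X$, since $Sx$ lies within distance $2r(x)$ of $x$.

For $x\notin X$ and $p\in X$, we have $w_p(x)\ne e(x)$, and so $\langle w_p(x)-e(x),e(x)\rangle<0$. Hence $x\notin Sx$, and $F(S)=X$. Finally,

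$$\operatorname{dist}(p,Sx)\le\|x+r(x)w_p(x)-p\|+r(x)=\|x-p\|.$$

Since $Sp=\{p\}$, the mapping $S$ is lower quasi-nonexpansive.

(2) Take $R>\max_{p\in X}\|p\|$. For $x\notin X$, follow the polygonal path with vertices

$$x,\qquad x+(\|x\|+R)e(x),\qquad(\|x\|+R)e(x),\qquad Re(x).$$

The first segment misses $X$ by Definition 3, and the other two consist of points of norm at least $R$. So the identity of $\mathbb R^d\setminus X$ is homotopic to a map that factors through $\mathbb S^{d-1}$. Therefore $\tilde H_i(\mathbb R^d\setminus X)$ embeds in $\tilde H_i(\mathbb S^{d-1})$ for all $i$.

By Lemma 2 (1), $\check H^j(X)=0$ for $j\ge1$, and $\check H^0(X)$ has rank at most one. Thus $X$ is acyclic.

(3) Put $m=k+3$ and $d=m+1$. Write $x=(y,t)\in\mathbb R^m\times\mathbb R$, and regard $X$ as a subset of the hyperplane $t=0$. The set

$$\Sigma=\{(z,1)/\|(z,1)\|:(z,0)\in X\}\subset\mathbb S^m$$

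is homeomorphic to $X$ and lies in a great $k$-sphere. This sphere has codimension three, and its complement is homotopy equivalent to $\mathbb S^2$. Paths and loops in $W=\mathbb S^m\setminus\Sigma$ can be moved off this sphere by general position, so $W$ is simply connected. By Lemma 2 (1), $W$ satisfies the hypotheses of Lemma 2 (5).

Take $R>1$ larger than $\max_{p\in X}\|p\|$. Put $\chi(x)=\min\{1,\|x\|/R\}$ and

$$e_0(x)=(1-\chi(x))(0,1)+\chi(x)x .$$

Let $O$ be the open set of all $x\notin X$ such that $e_0(x)\ne0$ and the ray from $x$ in the direction $e_0(x)$ misses $X$. Then $O$ contains

$$E=\{x\notin X: t\ge0\ \text{ or }\ \|x\|\ge R\}.$$

Indeed, the ray is radial if $\|x\|\ge R$, and $e_0(x)$ has a positive last coordinate at the other points of $E$. Choose a closed neighborhood $E'\subset O$ of $E$, relative to $\mathbb R^d\setminus X$.

For $t<0$, the linear isomorphism $\Lambda_x(z,s)=(z-sy,-st)$ sends $(z,1)$ to $(z,0)-x$. So the ray from $x$ in a direction $v\neq0$ misses $X$ if and only if $\Lambda_x^{-1}v/\|\Lambda_x^{-1}v\|\in W$. By Lemma 2 (5), the map

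$$x\mapsto\Lambda_x^{-1}e_0(x)/\|\Lambda_x^{-1}e_0(x)\|,\qquad x\in E'\cap\{t<0\},$$

extends to a continuous map $\omega:\{t<0\}\to W$. Let $e(x)$ be the normalization of $e_0(x)$ on $E'$ and of $\Lambda_x\omega(x)$ on $\{t<0\}$. The two definitions agree on the overlap, and the interiors of their domains cover $\mathbb R^d\setminus X$. Hence $e$ is an escape field.

Define $S$ by (4), and let $v\in Sx$. If $\|x\|\ge R$, then $e(x)=x/\|x\|$, and so $\|v\|\le\|x\|$. If $\|x\|\le R$, then $\|v\|\le R+2$. So the ball of radius $R+2$ is invariant. □

We now prove our main theorem.

**Theorem 2.** *Let $S:\mathbb R^d\to KC(\mathbb R^d)$ be u.s.c. and quasi-nonexpansive, and suppose that $F=F(S)$ is bounded. Then:*

1. *For every open set $U\supset F$ and every $j\le d-1$, each continuous map $f:(D^j,\partial D^j)\to(U,U\setminus F)$ is homotopic in $U$, relative to $\partial D^j$, to a map into $U\setminus F$.*
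2. *$F$ is cellular. In particular, $F$ is a connected $R_\delta$-set, and $\mathbb R^d\setminus F$ is homeomorphic to $\mathbb R^d\setminus\{0\}$.*

**Proof.** The set $F$ is compact. By Theorem 1 and its proof, it is acyclic and has an escape field $e$ satisfying (3). Fix an open set $U\supset F$.

We push $f$ repeatedly along segments that stay in $U$. If this never frees $f$ from $F$, then a limit produces an infinite polygonal line with vertices in $F$. Step 3 shows that such a line cannot exist.

**Step 1.** *Let $p\in F$.*

(a) *We have $\rho(p,u)\le\rho(x,u)+2\|x-p\|\|u\|$ for all $x,u\in\mathbb R^d$.*

*Suppose also that $q=p+tu\in F$, where $t>0$ and $u\in\mathbb S$.*

(b) *We have $\rho(q,u)\le\rho(p,u)$ and $\rho(q,-u)\ge\rho(p,-u)$. If $w\in Sq-q$ and $\langle w,u\rangle\ge\rho(p,u)$, then $w\in Sp-p$.*

(c) *If $\rho(p,u)=0$ or $\rho(q,-u)=0$, then $[p,q]\subset F$.*

Part (a) follows from $\operatorname{ex}(Sp,Sx)\le\|x-p\|$. It shows that $\rho$ is continuous on $F\times\mathbb R^d$. It also shows that the inequality $\rho(x,u)\le0$ passes to limits that lie in $F\times\mathbb R^d$.

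For (b), let $w\in Sq-q$. There is $w'\in Sp-p$ with $\|w-w'+tu\|\le t$. Squaring gives

$$\langle w,u\rangle\le\langle w',u\rangle-\frac{\|w-w'\|^2}{2t}\le\rho(p,u)-\frac{\|w-w'\|^2}{2t}.$$

This proves the first inequality and the last assertion. The second inequality follows by exchanging $p$ and $q$.

For (c), by the same symmetry, we may assume $\rho(p,u)=0$. Let $x=p+su$ with $0<s<t$. Since $q\in Sq$, there is $v\in Sx$ with $\|v-q\|\le t-s$, that is,

$$\|v-x\|^2\le2(t-s)\langle v-x,u\rangle.$$

Since $\operatorname{ex}(Sx,Sp)\le s$, there is $v'\in Sp$ with $\|v-v'\|\le s$. Then

$$\langle v-x,u\rangle=\langle v-v',u\rangle+\langle v'-p,u\rangle-s\le0.$$

Hence $v=x$, and so $x\in F$.

**Step 2.** *Choice of the step length.* For $(x,u)\in U\times\mathbb S$, consider all $t>0$ such that the segment $[x,x+tu]$ is contained in $U$ but not in $F$. These numbers form an interval, which is nonempty because $F$ is compact. For fixed $t$, the condition is open in $(x,u)$. So Lemma 1 gives a continuous choice $t=\sigma(x,u)$. Put

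$$\Phi(x,u)=x+\sigma(x,u)u .$$

The set $P=\{(p,u)\in F\times\mathbb S:\Phi(p,u)\in F\}$ is compact. By (c) and continuity, there is $c>0$ such that

$$\sigma(p,u)\ge c,\qquad\rho(p,u)\ge c,\qquad\rho(\Phi(p,u),-u)\ge c\qquad\text{for all }(p,u)\in P.\tag{5}$$

By (a) and compactness, there is also $\varepsilon_0>0$ such that, for $(x,u)\in U\times\mathbb S$,

$$\rho(\Phi(x,u),-u)>0\quad\text{whenever } x \text{ and }\Phi(x,u)\text{ are within }\varepsilon_0\text{ of }F.\tag{6}$$

**Step 3.** Call a sequence $(p_k,u_k)_{k\ge0}$ in $F\times\mathbb S$ an *orbit* if, for every $k$, there are $\mu_k\ge0$ and $n_k\in\mathbb R^d$ such that

$$p_{k+1}=\Phi(p_k,u_k),\qquad u_{k+1}=\mu_ku_k+n_k,\qquad\rho(p_{k+1},n_k)\le0.\tag{7}$$

*We claim that there is no orbit.*

Let $M=\sup\{\|w\|:w\in Sp-p,\ p\in F\}$, which is finite. For an orbit, put $a_k=\rho(p_k,u_k)\ge c$ and $b_k=\rho(p_k,-u_k)\ge0$. Apply sublinearity to $u_{k+1}=\mu_ku_k+n_k$ and to $-\mu_ku_k=-u_{k+1}+n_k$. With (b) and (5), this gives

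$$\begin{aligned}a_{k+1}&\le\mu_k\rho(p_{k+1},u_k)\le\mu_ka_k,\\ b_{k+1}&\ge\mu_k\rho(p_{k+1},-u_k)\ge\mu_k\max\{b_k,c\}.\end{aligned}\tag{8}$$

In particular, $0<\mu_k\le M/c$ and $b_{k+1}>0$, and the ratio $b_k/a_k$ is non-decreasing.

Because the $\mu_k$ are bounded, the orbits form a closed, hence compact, subset of $(F\times\mathbb S)^{\mathbb N}$. Suppose that it is nonempty, and choose an orbit that maximizes $b_0/a_0$. Its shifts are also orbits. So $b_k/a_k$ is a positive constant, and (8) forces

$$a_{k+1}=\mu_ka_k\quad\text{for all } k.\tag{9}$$

Fix $m\ge1$ and choose $w\in Sp_m-p_m$ with $\langle w,u_m\rangle=a_m$. We show by downward induction that

$$w\in Sp_k-p_k\quad\text{and}\quad\langle w,u_k\rangle=a_k\qquad(0\le k\le m).$$

If this holds for $k+1$, then $\langle w,n_k\rangle\le0$. By (7) and (9), $\mu_k\langle w,u_k\rangle\ge a_{k+1}=\mu_ka_k$. So $w\in Sp_k-p_k$ by (b), and then $\langle w,u_k\rangle=a_k$. This completes the induction. It follows that

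$$M\operatorname{diam}F\ge\langle w,p_m-p_0\rangle=\sum_{k=0}^{m-1}\sigma(p_k,u_k)a_k\ge mc^2 .$$

This is impossible for large $m$, and the claim is proved.

**Step 4.** *Proof of (1).* Put $Q=D^j$, and suppose that (1) fails for $f$. Fix $0<\varepsilon\le\varepsilon_0$.

We construct continuous maps $f_k:Q\to U$ and $u_k:Q\to\mathbb S$, compact sets $L_k\subset Q$, and decreasing open subsets $O_k$ of $Q\setminus\partial Q$ such that:

- $f_k$ is homotopic to $f$ in $U$, relative to $\partial Q$;
- $f_k^{-1}(F)\subset L_k\subset O_k$, and $\operatorname{dist}(f_k,F)<\varepsilon$ on $O_k$;
- $u_k=e\circ f_k$ on $Q\setminus L_k$.

Let $f_0=f$ and $O_0=\{z\notin\partial Q:\operatorname{dist}(f(z),F)<\varepsilon\}$. Let $L_0\subset O_0$ be a compact neighborhood of $f^{-1}(F)$. By Lemma 2 (4), the map $e\circ f$ on $Q\setminus\operatorname{int}L_0$ extends to a map $u_0:Q\to\mathbb S$.

Given the $k$th stage, choose a continuous $\chi:Q\to[0,1]$ that vanishes outside $O_k$ and equals $1$ on an open set $O'\supset L_k$. Put

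$$f_{k+1}=f_k+\chi\,\sigma(f_k,u_k)\,u_k,\qquad O_{k+1}=\{z\in O':\operatorname{dist}(f_{k+1}(z),F)<\varepsilon\}.$$

The linear homotopy from $f_k$ to $f_{k+1}$ stays in $U$ and is constant on $\partial Q$. Outside $L_k$, points move along the escape field, and so they miss $F$. Hence $f_{k+1}^{-1}(F)\subset O_{k+1}\subset O_k$. On $O_{k+1}$, we have $f_{k+1}=\Phi(f_k,u_k)$.

Next, choose a continuous $\psi_k:Q\to[0,1]$ that equals $1$ near $f_{k+1}^{-1}(F)$ and has compact support $L_{k+1}\subset O_{k+1}$. Put $\eta_k=(1-\psi_k)\,e\circ f_{k+1}$, with $\eta_k=0$ where $\psi_k=1$, and

$$u_{k+1}=\frac{\psi_ku_k+\eta_k}{\|\psi_ku_k+\eta_k\|}.$$

The denominator could vanish only at a point of $O_{k+1}$ where $e\circ f_{k+1}=-u_k$. This is excluded by (3) and (6). So the construction is complete.

Since (1) fails, every $f_k$ meets $F$, and so every $O_k$ is nonempty. For $m\ge1$, carry out the construction with $\varepsilon=\varepsilon_0/m$ and evaluate all the maps at one point of $O_m$. Write $x_k$ for the value of $f_k$, and keep the other letters for the values of the other maps. Then $\operatorname{dist}(x_k,F)<\varepsilon_0/m$ for $k\le m$ and, for $k<m$,

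$$\begin{gathered}x_{k+1}=\Phi(x_k,u_k),\qquad\psi_ku_k+\eta_k=\kappa_ku_{k+1},\\ \|\eta_k\|=1-\psi_k,\qquad\rho(x_{k+1},\eta_k)\le0,\end{gathered}\tag{10}$$

where $\psi_k,\kappa_k\in[0,1]$.

Let $m\to\infty$ along a diagonal subsequence. By (a), the limits satisfy (10) for all $k\ge0$, with $x_k\in F$. If $\kappa_k=0$ in the limit, then $\psi_k=1/2$ and $\eta_k=-u_k/2$. This gives $\rho(x_{k+1},-u_k)\le0$, contrary to (5). So we may divide by $\kappa_k$, and we obtain an orbit. This contradicts Step 3 and proves (1).

**Step 5.** *$F$ is cell-like.* If $d=1$, then $F$ is a compact interval or a point. So let $d\ge2$. Since $F$ is connected, it suffices to consider connected open sets $U\supset F$.

By (1), the pair $(U,U\setminus F)$ is $(d-1)$-connected and $U\setminus F$ is path connected. By Lemma 2 (2) and (3), there is a map $g:(D^d,\partial D^d)\to(U,U\setminus F)$ with Brouwer degree $\deg(g,p)=1$ for $p\in F$.

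Let $V$ be the component of $U\setminus g(\partial D^d)$ that contains $F$. Let $\nu\le\infty$ be the order of the image of $\pi_1(V)\to\pi_1(U)$. Let $\pi:\tilde U\to U$ be the universal covering, with the lifted orientation, and let $\tilde g:D^d\to\tilde U$ be a lift of $g$. For $p\in F$,

$$1=\deg(g,p)=\sum_{\tilde p\in\pi^{-1}(p)}\deg(\tilde g,\tilde p).$$

Only finitely many terms are nonzero, since $\tilde g(D^d)$ is compact. Each component of $\pi^{-1}(V)$ contains exactly $\nu$ points of $\pi^{-1}(p)$. The function $\deg(\tilde g,\cdot)$ is constant on each such component, because the component misses $\tilde g(\partial D^d)$. Hence $\nu$ is finite and divides $1$.

So $\nu=1$, and the inclusion $V\to U$ lifts to $\tilde U$. By Lemma 4, this lift is null-homotopic on a neighborhood $V'$ of $F$. Thus the inclusion $V'\to U$ is null-homotopic.

**Step 6.** *Proof of (2).* Let $d\ge3$. Every loop in $V'\setminus F$ bounds a singular disc in $U$. By (1) with $j=2$, it bounds one in $U\setminus F$. So Lemma 3 applies for every $d$, and $F$ is cellular. □

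**Corollary 1.** *Let $C\subset\mathbb R^d$ be closed and convex, and let $S:C\to KC(C)$ be u.s.c. with $F(S)$ bounded. If $S$ is lower quasi-nonexpansive, then $F(S)$ is acyclic. If $S$ is quasi-nonexpansive, then $F(S)$ is cellular in $\mathbb R^d$.*

**Proof.** Let $P_C$ be the metric projection. Then $F(S\circ P_C)=F(S)$, and $\|P_Cx-p\|\le\|x-p\|$ for $p\in C$. Apply Theorems 1 and 2 to $S\circ P_C$. □

**Remark 1.** The upper half of (2), namely $\operatorname{ex}(Sx,Sp)\le\|x-p\|$, was used only in Step 1 (c). By itself it allows any nonempty compact set $X$: fix $p_0\in X$, and put $Sx=\operatorname{conv}X$ on $X$ and $Sx=\{p_0\}$ elsewhere.

Nevertheless, it cannot be removed from Theorem 2. The Poincaré homology sphere with an open ball deleted is an acyclic polyhedron that is not simply connected. So it occurs in Theorem 1, but it is not cell-like.

**Example 1.** *$F(S)$ need not be path connected, even if $S$ is nonexpansive.* Let $C=[0,1]\times[-1,1]$, and let $X\subset C$ be the closure of the graph of $\sin(1/y)$, $0<y\le1$. For $x=(y,t)$, put

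$$\varphi^+(x)=\min_{(y',t')\in X}\big(t'+\|x-(y',t')\|\big),\qquad\varphi^-(x)=\max_{(y',t')\in X}\big(t'-\|x-(y',t')\|\big).$$

Both functions are $1$-Lipschitz. We have $\varphi^+(x)\ge t$, with equality exactly when $X$ contains a point $(y,t')$ with $t'\le t$. The symmetric statement holds for $\varphi^-$.

Let $\varphi=(\varphi^++\varphi^-)/2$. The vertical sections of $X$ are nonempty intervals. So, on $C$, the number $\varphi(x)-t$ is negative above $X$, positive below $X$ and zero on $X$. Hence $Sx=[0,1]\times\{P_{[-1,1]}\varphi(x)\}$ defines a nonexpansive mapping $C\to KC(C)$ with $F(S)=X$.

**Example 2.** *If any of the remaining hypotheses of Theorem 2 is omitted, then $F(S)$ can be disconnected.* Let $X\subset\mathbb R^k$ be any nonempty compact set, and let $K=\operatorname{conv}X$.

1. *Convex values.* The constant mapping $Sx=X$ has $F(S)=X$.

2. *Upper semicontinuity.* For $x=(y,t)\in\mathbb R^k\times\mathbb R$, put $\delta(x)=\operatorname{dist}(x,X\times\{0\})$. Let $Sx=K\times\{-\delta(x)\}$ if $t\ge0$, and $Sx=K\times\{\delta(x)\}$ if $t<0$. Then $\operatorname{dist}(x,Sx)\ge\delta(x)$, $F(S)=X\times\{0\}$, and (2) holds. This mapping is demiclosed in the sense of [2], so demiclosedness is not a substitute.

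3. *Boundedness.* Define $\varphi^+$ as in Example 1 from the closed set $Y=\{(y,t):0<|y|\le1,\ t\ge1/|y|\}$. Then $Sx=[-1,1]\times\{\varphi^+(x)\}$ is nonexpansive on $\mathbb R^2$, and $F(S)=Y$ has two components.

4. *Finite dimension.* On $\mathbb R^k\times\ell_2$, the mapping $S(y,t)=K\times\{(\operatorname{dist}(y,X),t_1,t_2,\dots)\}$ is nonexpansive. At a fixed point, every coordinate of $t\in\ell_2$ equals $\operatorname{dist}(y,X)$. So $F(S)=X\times\{0\}$.

**Remark 2.** We do not claim that every cellular set occurs in Theorem 2. We also leave open whether $F(S)$ is an $R_\delta$-set when $S$ is a u.s.c. quasi-nonexpansive self-mapping, with compact convex values, of an infinite-dimensional compact convex subset of a Hilbert space.

## 4. Applications

We now return to the split problem and to the games considered in [2].

### 4.1. The Split Fixed Point Inclusion Problem

**Theorem 3.** *Consider the problem **(SFPIP)** with $H_1=\mathbb R^d$ and a u.s.c. quasi-nonexpansive mapping $S:\mathbb R^d\to KC(\mathbb R^d)$.*

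1. *If $Sx\subset\Omega$ for all $x\in\Omega$, and $F(S)\cap\Omega$ is nonempty and bounded, then $F(S)\cap\Omega$ is cellular.*
2. *Without this invariance, $X\times\{0\}$ occurs as $F(S)\cap\Omega$ for every nonempty compact $X\subset\mathbb R^{d-1}$, even with $S$ nonexpansive and $F(S)$ bounded.*

**Proof.** The set $\Omega$ is closed and convex, so (1) is Corollary 1 with $C=\Omega$.

For (2), take $H_2=\mathbb R$, $B_1=0$, $B_2=I$, $A(y,t)=t$ and $S(y,t)=\operatorname{conv}X\times\{\operatorname{dist}(y,X)\}$. Then $\Omega=\{t=0\}$, and $F(S)$ is the graph of $\operatorname{dist}(\cdot,X)$ over $\operatorname{conv}X$. □

**Remark 3.** By Theorem 3 (2), the projection $P_{F(S)\cap\Omega}$ in [2, Theorem 1] need not be single-valued. That theorem needs an additional hypothesis such as the endpoint condition, which is used implicitly in its estimate (17).

Without such a hypothesis, the scheme (1) may also diverge. Take $H_1=H_2=\mathbb R$, $B_1=0$, $A=B_2=I$, $\lambda=1$, $\gamma_n=1/2$, $\theta_n=0$, $f_n=0$, $\alpha_n=1/(n+1)$ and $\beta_n=\delta_n=(1-\alpha_n)/2$. Then $u_n=3x_n/4$, so convergence of $\{x_n\}$ would imply convergence of $\{v_n\}$. But $Sx=[-1,1]$ allows $v_n=(-1)^n$.

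### 4.2. Game Theory

Consider a game of $N$ players. Player $i$ has a nonempty compact convex strategy set $C_i\subset\mathbb R^{M_i}$ and a continuous pay-off function $g_i$ on $C=C_1\times\cdots\times C_N$, which is quasi-concave in $s_i$. The best reply mapping is

$$Ts=\prod_{i=1}^N\operatorname*{arg\,max}_{z_i\in C_i}g_i(z_i,s_{-i}).$$

Its fixed points are the Nash equilibria [20].

**Theorem 4.** *For games of this kind, the following hold:*

1. *If $T$ is quasi-nonexpansive, then the set of Nash equilibria is cellular. It need not be path connected, even for two players and nonexpansive $T$.*
2. *If $T$ is lower quasi-nonexpansive, then the set of Nash equilibria is acyclic. Conversely, every acyclic compact subset of a Euclidean space is homeomorphic to the equilibrium set of a two-player game with lower quasi-nonexpansive $T$.*

*In both cases, an isolated equilibrium is the only equilibrium.*

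**Proof.** The pay-offs are continuous and quasi-concave in the player's own strategy, so $T:C\to KC(C)$ is u.s.c. Corollary 1 gives the direct assertions. The last sentence follows from connectedness.

For the examples, let $K$ be a compact convex set and let $S:K\to KC(K)$ be continuous. Take $C_1=C_2=K$ and

$$g_1(s)=-\operatorname{dist}(s_1,Ss_2),\qquad g_2(s)=-\|s_2-s_1\|.$$

These pay-offs are continuous, and each is concave in the player's own strategy. We have $Ts=Ss_2\times\{s_1\}$, so that $F(T)=\{(p,p):p\in F(S)\}$. Moreover,

$$\operatorname{ex}(Ts',Ts)^2=\operatorname{ex}(Ss_2',Ss_2)^2+\|s_1'-s_1\|^2 .$$

Hence $T$ is nonexpansive if $S$ is, and lower quasi-nonexpansive if $S$ is. It remains to take $S$ from Example 1 for (1), and from Theorem 1 (3), restricted to the invariant ball, for (2). □
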